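# A sharp area bound for feature screening by adaptive subsampling

Claude

*Autonomous unpublished manuscript*

## Abstract

BanditSIS screens $p$ features while reading of order $\sqrt n$ entries per feature instead of $n$. Its guarantee covers correlation gaps $n^{-\kappa}$ with $\kappa<1/4$. We ask what any adaptive method can achieve on such a budget, in a Gaussian linear model whose features are independent given the response. Let $\pi(m)$ be the probability that a method returning $d$ features retains a single active feature of squared correlation $1/(m+1)$. We prove that every method satisfies
$$\int_0^M\pi(m)\,dm\le\sqrt{\pi e/2}\;\mathcal I+6Md/p\qquad\text{for all }M>0,$$
where $\mathcal I$ is the null expectation of the number of entries read per feature, each weighted by its squared response. The constant $\sqrt{\pi e/2}$ is best possible, and a harmonic elimination schedule approaches it.

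For methods that read each column in a fixed row order, and under growth conditions on $d$ and $p$, we obtain three further results. We find the budget needed for a prescribed monotone power curve, up to an absolute constant. We show that unknown sparsity costs a logarithmic factor when searching for weak features, and we determine the constant. Finally, with one active feature, at most 21% of the cost of BanditSIS can be saved asymptotically when $0<\kappa<1/4$, whereas its power can be improved polynomially when $1/4<\kappa<1/2$.

## 1 Introduction

When a data matrix has very many rows and columns, even one pass over it is expensive. Sure independence screening (SIS; Fan and Lv, 2008) makes such a pass to rank $p$ features by their correlations with the response. Ouyang, He and Meng (2025) proposed BanditSIS, which alternates between enlarging a subsample and discarding about half of the remaining candidates. Its first round uses of order $\sqrt n$ rows. They proved that it keeps every active feature with probability tending to one when the relevant correlation gaps are at least of order $n^{-\kappa}$, with $\kappa<1/4$.

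The subsample sizes of BanditSIS are fixed without knowledge of the signal strength. Its performance is therefore described by a curve, which gives the probability of retaining a feature as a function of that feature's strength. To know how far the method can be improved, one must know which curves are attainable on a given budget.

The usual lower bounds for sequential sparse recovery treat one strength at a time (Wald, 1947; Malloy and Nowak, 2014; Castro, 2014). They do not say whether effort spent on one strength can also serve the others. We show that different strengths compete for the budget, and we find the exact rate of exchange.

Our results concern the Gaussian model of Section 3.

- **A lower bound.** For every adaptive method, the area under the power curve is at most $\sqrt{\pi e/2}\approx2.066$ times the information collected per null feature, plus a term that accounts for guessing (Theorem 1). The bound is non-asymptotic.
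- **A matching example.** Elimination with a harmonic schedule shows that the constant cannot be lowered (Theorem 2).
- **Two characterizations.** We determine the budget of a monotone power curve up to a constant factor (Theorem 3). We also find the exact limiting probability of retaining some weak active feature when the sparsity is unknown (Theorem 4).
- **The efficiency of BanditSIS.** With one active feature, its asymptotic efficiency exceeds $0.79$ for $0<\kappa<1/4$. Beyond $1/4$, its power is polynomially smaller than that of the harmonic schedule (Theorem 5).

Theorems 2–5 are asymptotic. They concern methods that read each column in a fixed row order, under the growth conditions in Section 4.

Section 2 reviews BanditSIS and related work. Section 3 gives the model and the algorithm, and Section 4 states the main results. Section 5 applies them to BanditSIS, and Section 6 concludes. All proofs are in the Supplementary Material.

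## 2 Background

### 2.1 BanditSIS

Fix a model size $d$ and a parameter $\alpha>0$, and suppose that the rows have been shuffled. In round $l$, BanditSIS computes the Pearson correlations of the surviving features on the first $n_l$ rows. It keeps the $p_l$ largest in absolute value, where
$$n_l=\left\lceil\frac{n(\alpha_{l-1}^2+1)}{\alpha_{l-1}^2\sqrt n+1}\right\rceil,\qquad \alpha_l=\frac{\alpha}{1.1^l},\qquad p_l=d+\left\lfloor\frac{p-d}{2^l}\right\rfloor .$$
It stops when $p_l=d$.

### 2.2 Motivation

The closest earlier question is the most biased coin problem with unknown parameters. Jamieson, Haas and Recht (2016) gave algorithms that adapt to both the rarity and the strength of the signal, with upper and lower bounds that differ by logarithmic factors. Theorem 4 shows that a logarithm is unavoidable in a Gaussian fixed-budget version of that problem.

A logarithmic price of adaptation is known for the error exponent in best-arm identification (Carpentier and Locatelli, 2016). Khair and Komiyama (2026) optimize elimination schedules for that exponent. Our bound concerns a different regime, since it is tight for signals that are individually unlikely to be retained. Such signals matter when they are numerous. Schmit, Shah and Johari (2018) likewise observed that efficient searches can have low power for each candidate.

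Several ingredients are classical. Harmonic allocations underlie Successive Rejects (Audibert, Bubeck and Munos, 2010) and Sequential Halving (Karnin, Koren and Somekh, 2013). The boundary $\pm\sqrt t$ is critical for Brownian exit times (Breiman, 1967; Shepp, 1967). Our proof combines likelihood-ratio mixtures, as in Robbins and Siegmund (1970), with a scale-invariant potential, as in Davis (1976). The optimality of ranking when subset sizes are prescribed goes back to Gupta and Miescke (1984); see also Cao et al. (2023). We prove the version that we need. To our knowledge, the area bound and its sharpness are new.

## 3 Method

We consider the model
$$x_{ij}=\theta_jy_i+z_{ij},\qquad z_{ij}\ \text{i.i.d. }N(0,1),\qquad i\le n,\ j\le p.\tag{1}$$
If the $y_i$ are independent standard normal variables, this is a Gaussian linear model with coefficient vector $\boldsymbol\beta=\boldsymbol\theta/(1+\|\boldsymbol\theta\|^2)$. The active set is $\mathcal M_*=\{j:\theta_j\ne0\}$, and the marginal correlations are $\omega_j=\theta_j/(1+\theta_j^2)^{1/2}$. We condition on the responses, assume that they are nonzero, and write $I_k=\sum_{i\le k}y_i^2$.

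A *screening rule* sees all the responses and reads entries $x_{ij}$ one at a time, adaptively and possibly at random. It returns a set $\widehat{\mathcal M}$ of at most $d<p$ features. Its *information per feature* is
$$\mathcal I=\frac1p\,\mathbb E_0\sum_{(i,j)\text{ read}}y_i^2,$$
where $\mathbb E_0$ refers to $\boldsymbol\theta=0$. The rule has *budget* $B$ if it reads at most $Bp$ entries. A *bandit rule* reads each column from the top down, moving freely between columns. BanditSIS is a bandit rule.

Choose a feature $J$ uniformly at random, set $\theta_J=\pm m^{-1/2}$ with a random sign, and set all other $\theta_j$ to zero. The *power curve* of a rule is
$$\pi(m)=\mathbb P\{J\in\widehat{\mathcal M}\}.$$
Thus $m$ is the number of rows at which the feature starts to stand out from noise. For $m=n^{2\kappa}$, the round-wise separation condition of Ouyang et al. holds with gaps $(m+1)^{-1/2}\asymp n^{-\kappa}$.

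Our constructions keep the elimination structure of BanditSIS. Since the null features in (1) are already centered and scaled, we rank by inner products.

> **Algorithm 1 (scheduled elimination).**
> **Input:** integers $p\ge a_0\ge a_1\ge\dots\ge a_n$.
> Start with all features. For $k=0,\dots,n$:
> 1. Update $R_{kj}=|\sum_{i\le k}x_{ij}y_i|$ for each surviving feature $j$.
> 2. Keep the $a_k$ features with the largest $R_{kj}$, breaking ties at random.
>
> **Return** the surviving features.

The algorithm reads $a_0+\dots+a_{n-1}$ entries. Given a nonincreasing function $q$ and $\gamma>0$, we use
$$a_k=\min\big\{p,\ \lceil(1+\gamma)\,p\,q(I_k)+d/2\rceil\big\}.\tag{2}$$

For fixed $\bar\kappa\in(1/4,1/2)$ and $\varepsilon\in(0,1/2)$, put
$$M=n^{2\bar\kappa},\quad \Lambda=\log\frac M{\sqrt n},\quad b=\frac{(1-\varepsilon)\sqrt n}{\Lambda},\quad t_0=\sqrt{\frac n{\log n}},\quad t_1=16M\log M.$$
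The *harmonic schedule* is (2) with $\gamma=\varepsilon$ and
$$q(t)=\begin{cases}1,&t<t_0,\\ b/t,&t_0\le t<t_1,\\ e^{-t/(8M)},&t\ge t_1.\end{cases}\tag{3}$$
Over the middle range, the number of candidates roughly halves when the subsample doubles. BanditSIS halves it after the subsample has grown by at most about 21%.

## 4 Theoretical Results

Throughout, $K=\sqrt{\pi e/2}$. We begin with the classical bound for one signal strength, which is a form of Wald's inequality.

**Lemma 1 (Pointwise bound).** *In model (1), every screening rule satisfies, for all $m>0$,*
$$1-\pi(m)\ge\Big(1-\frac dp\Big)\exp\Big\{-\frac{\mathcal I}{2m(1-d/p)}\Big\}.$$

Lemma 1 leaves room for $\pi(m)\approx\mathcal I/(2m)$ at every large $m$. The area under that curve diverges logarithmically. Our main theorem shows that the area is in fact bounded.

**Theorem 1 (Area bound).** *In model (1), every screening rule satisfies, for all $M>0$,*
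$$\int_0^M\pi(m)\,dm\le K\,\mathcal I+6M\frac dp .$$

A term of order $Md/p$ is necessary, because a random set of size $d$ has $\pi\equiv d/p$.

The remaining results hold as $n\to\infty$ under the following conditions.

- **Condition 1.** The responses are the first $n$ terms of a fixed sequence with $I_k/k\to1$ and $k^{-1}\sum_{i\le k}y_i\to0$.
- **Condition 2.** $d\le n$, $d/\log n\to\infty$ and $d=o(p/\sqrt n)$.
- **Condition 3.** $\log p=O(n^\xi)$ for some $\xi\in(0,1)$.

Condition 1 holds almost surely for standard normal responses. It implies that a bandit rule with budget $B\to\infty$ has $\mathcal I\le(1+o(1))B$. Condition 2 makes the guessing term negligible at budget $\sqrt n$ for all $M\le n$. It allows the usual choice $d=\lfloor n/\log n\rfloor$ whenever $p\ge n^{3/2}$. Condition 3 permits ultrahigh dimension.

**Theorem 2 (Sharpness).** *Assume Conditions 1–3 and $1/4<\bar\kappa<(1-\xi)/2$. For large $n$, Algorithm 1 with the harmonic schedule has budget $\sqrt n$ and returns at most $d$ features. The following hold uniformly over $\boldsymbol\theta$ with $|\mathcal M_*|\le d/4$.*

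*(a) Each feature with $m=\theta_j^{-2}\in[\sqrt n,M]$ is retained with probability at least $(1-2\varepsilon)K\sqrt n/(m\Lambda)$.*

*(b) If $\min_{j\in\mathcal M_*}|\theta_j|\ge n^{-\kappa}$ for a fixed $\kappa<1/4$, then $\mathbb P\{\mathcal M_*\subset\widehat{\mathcal M}\}\to1$.*

Integrating (a) gives an area of at least $(1-2\varepsilon)K\sqrt n$. Hence $K$ cannot be lowered in Theorem 1, whatever constant replaces 6. Part (b) shows that the schedule still has the sure screening property for $\kappa<1/4$ in this model.

Up to constants, Lemma 1 and Theorem 1 are the only restrictions on a monotone power curve.

**Theorem 3 (The budget of a power curve).** *Assume Conditions 1–2. Let $M=o(n/\log p)$, and let $g:(0,M]\to[0,1)$ be nonincreasing; both may depend on $n$. Put*
$$H=\int_0^Mg(m)\,dm+\sup_{0<m\le M}m\log\frac1{1-g(m)},$$
*and suppose that $\sqrt n\le H=o(n)$. For large $n$:*

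*(a) Every bandit rule with $\pi\ge g$ on $(0,M]$ has budget at least $H/3$.*

*(b) Algorithm 1 with a suitable schedule has budget $45H$ and returns at most $d$ features. Whenever $|\mathcal M_*|\le d/4$, it retains each feature with $m=\theta_j^{-2}\le M$ with probability at least $\{1-(n+1)2^{-d/4}\}\,g(m)$.*

The constant $K$ also governs a problem with many active features and a nonvanishing success probability. Fix $c>0$. Under $\mathbb P_\kappa$, let each feature be active independently with probability $s/p$, where $s=c\,n^{2\kappa-1/2}\log n$. Active features have $\theta_j=\pm n^{-\kappa}$ with independent random signs. The expected total signal $\mathbb E\|\boldsymbol\theta\|^2=c\log n/\sqrt n$ is the same for every $\kappa$.

**Theorem 4 (The price of unknown sparsity).** *Assume Conditions 1–3, $p\ge n^4$, $d\ge\sqrt n$ and $1/4<\bar\kappa<(1-\xi)/2$. With the supremum taken over bandit rules of budget $\sqrt n$,*
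$$\sup\ \inf_{1/4\le\kappa\le\bar\kappa}\mathbb P_\kappa\{\widehat{\mathcal M}\cap\mathcal M_*\ne\emptyset\}\longrightarrow1-\exp\Big(-\frac{Kc}{2\bar\kappa-1/2}\Big).$$
*If the rule may depend on $\kappa$, the limit is $1$ for every $c>0$.*

## 5 The Efficiency of BanditSIS

By Lemma 1, under Conditions 1–2 no bandit rule with budget $O(\sqrt n)$ has the sure screening property at any $\kappa\ge1/4$. The exponent $1/4$ of Ouyang et al. is therefore optimal for such rules. The next theorem compares their algorithm with other rules on each side of this threshold.

**Theorem 5.** *Assume Conditions 1–3, fix $\alpha>0$ and let $m=n^{2\kappa}$. BanditSIS reads $B_\alpha p$ entries, where $B_\alpha\sim(1+\alpha^{-2}/0.79)\sqrt n$.*

*(a) Let $0<\kappa<1/4$ and $\xi<1-2\kappa$. Then BanditSIS satisfies*
$$1-\pi(m)\le\exp\{-(1-o(1))\,n_1/(2m)\}.$$
*Every bandit rule with at least the same power at $m$ has budget at least $(e_\alpha-o(1))B_\alpha$, where*
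$$e_\alpha=\frac{\alpha^2+1}{\alpha^2+1/0.79}>0.79.$$

*(b) Let $1/4<\kappa<1/2$ and $\nu=\log2/\log1.21\approx3.64$. Then BanditSIS satisfies*
$$\pi(m)\le n^{-\min\{\nu(2\kappa-1/2),\,1/2\}+o(1)}.$$

For $1/4<\kappa<(1-\xi)/2$, the harmonic schedule with $\bar\kappa\ge\kappa$ has power at least of order $n^{-(2\kappa-1/2)}/\log n$. This exceeds the bound in (b) by a power of $n$, on a smaller budget.

Table 1 evaluates the constants at the values of $\alpha$ used by Ouyang et al.

**Table 1.** Limiting budget and efficiency bound, computed from Theorem 5.

| $\alpha$ | 1.5 | 1.1 | 0.8 | 0.5 |
|---|---|---|---|---|
| $B_\alpha/\sqrt n$ | 1.56 | 2.05 | 2.98 | 6.06 |
| $e_\alpha$ | 0.92 | 0.89 | 0.86 | 0.82 |

## 6 Conclusion

In model (1), each unit of information per feature buys at most $\sqrt{\pi e/2}$ units of area under the power curve, apart from guessing. Scheduled elimination attains this rate in the limit. Among bandit rules, and with one active feature, BanditSIS leaves little room for improvement in the range of its guarantee and polynomial room beyond it.

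The lower bounds apply to any class of models containing (1). The constructions are proved only for (1), and we make no claim about their performance at moderate $n$. Theorem 1 also covers rules that choose rows by their responses, although for those rules $\mathcal I$ can exceed the budget by a factor of up to $\max_iy_i^2$. Whether the same constant holds for non-Gaussian features remains open.

## Supplementary Material

Under $P_\theta$, $W$ is a Brownian motion with drift $\theta$. We write $Z$ for a standard normal variable and $\varphi$ for its density, and we use $\mathbb P(|Z|>x)\le e^{-x^2/2}$. Put
$$\ell_m(t,w)=\cosh(w/\sqrt m)\,e^{-t/(2m)}.$$

### S1 Proofs of Lemma 1 and Theorem 1

**Reduction to one Brownian motion.** Draw $J$, the other columns and the randomization of the rule independently of $W$. Start a clock at zero. When the rule requests a new entry $(i,J)$ at clock value $t$, answer $(W_{t+y_i^2}-W_t)/y_i$ and advance the clock by $y_i^2$. Given the past, the answer is $N(\theta y_i,1)$, as required by (1).

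The final clock value $\tau$ is a bounded stopping time for the filtration $(\mathcal F_t)$ generated by $W$ and the auxiliary variables. The event $A=\{J\in\widehat{\mathcal M}\}$ belongs to $\mathcal F_\tau$. At $\theta=0$, the run of the rule is independent of $J$. Hence
$$E_0\tau=\mathcal I,\qquad \zeta:=P_0(A)\le d/p.$$
Changing measure and averaging over the sign gives, for every bounded stopping time $\sigma\ge\tau$,
$$\pi(m)=E_0[\ell_m(\sigma,W_\sigma);A],\qquad 1-\pi(m)=E_0[\ell_m(\sigma,W_\sigma);A^c].\tag{4}$$

**Proof of Lemma 1.** Take $\sigma=\tau$ in (4). Since $\cosh\ge1$, Jensen's inequality on $A^c$ gives
$$1-\pi(m)\ge(1-\zeta)\exp\big[-\mathcal I/\{2m(1-\zeta)\}\big].$$
The right side decreases in $\zeta$. ∎

**Proof of Theorem 1.** We construct a potential whose expectation grows at rate at most one and which nearly dominates $K^{-1}\int_0^M\ell_m\,dm$.

*Step 1: the potential.* Let $v=0$ on $[0,1]$, and let
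$$v(z)=(z-1)^2+\int_1^z(z-x)^2e^{(x^2-1)/2}\,dx\qquad(z\ge1).$$
Then $v(1)=v'(1)=0$, $v''(1+)=2$, and $v'''(z)=2e^{(z^2-1)/2}$ for $z>1$.

On $z>1$, the function $h=v''-zv'+2v$ satisfies $h''=v''''-zv'''=0$. Also $h(1+)=2$ and $h'(1+)=v'''(1+)-v''(1+)+v'(1)=0$. Thus $h\equiv2$ there.

Put $V(t,w)=t\,v(|w|/\sqrt t)\ge0$. The function $z\mapsto v(|z|)$ has a locally Lipschitz derivative, so Itô's formula applies for $t>0$. Under $P_0$, the drift of $V(t,W_t)$ is
$$v-\tfrac12zv'+\tfrac12v''=\mathbf 1\{z>1\},\qquad z=|W_t|/\sqrt t.$$
Moreover $\mathbb Ev(|Z|)<\infty$, by Fubini's theorem and the bound $\int_x^\infty(z-x)^2\varphi(z)\,dz\le2\varphi(x)/x^3$. Localization and Fatou's lemma now give, for every bounded stopping time $\sigma\ge\delta>0$,
$$E_0V(\sigma,W_\sigma)\le\delta\,\mathbb Ev(|Z|)+E_0\sigma.\tag{5}$$

*Step 2: a pointwise inequality.* We claim that, for $t\ge M$ and all $w$,
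$$\int_0^M\ell_m(t,w)\,dm\le K\,V(t,w)+\tfrac12(3K+1)M.\tag{6}$$
Put $z=|w|/\sqrt t$ and $a=\sqrt{t/M}\ge1$. The substitution $m=t/x^2$ turns the left side into $t\{f(z)+f(-z)\}$, where
$$f(z)=\int_a^\infty e^{zx-x^2/2}x^{-3}\,dx.$$
For $z>1$,
$$f'''(z)=\int_a^\infty e^{zx-x^2/2}\,dx\le\sqrt{2\pi}\,e^{z^2/2}=K\,v'''(z).$$
Since $a\ge1$, we also have $f'''(1)\le\sqrt e\int_0^\infty e^{-x^2/2}dx=K$. Comparing integrands gives $f''(1)\le K$ and $f(1)\le f'(1)\le K/a^2$.

Taylor's formula at $1$ therefore yields, for $z\ge1$,
$$f(z)-Kv(z)\le\frac K{a^2}+\frac K{a^2}(z-1)-\frac K2(z-1)^2\le\frac{3K}{2a^2}.$$
The final bound also holds for $0\le z\le1$, where $f(z)\le f(1)$. In addition, $f(-z)\le\int_a^\infty x^{-3}dx=1/(2a^2)$. Since $t/a^2=M$, this proves (6).

*Step 3: conclusion.* Let $0<\delta<M$. Put $\sigma=\max(\tau,M)$ on $A$ and $\sigma=\max(\tau,\delta)$ on $A^c$. This is a bounded stopping time because $A\in\mathcal F_\tau$, and $E_0\sigma\le\mathcal I+M\zeta+\delta$.

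Integrate (4) over $m$, apply (6) on $A$, and then apply (5). Letting $\delta\to0$ gives
$$\int_0^M\pi(m)\,dm\le K\mathcal I+\tfrac12(5K+1)M\zeta\le K\mathcal I+6M\zeta.\tag{7}$$
Since $\zeta\le d/p$, the theorem follows. ∎

### S2 From stopping times to schedules

Call a procedure *stagewise* if, for each $k=0,\dots,n$, it keeps a subset of its current features, using only the first $k$ rows and independent randomization. Call a nonnegative function of finite multisets *monotone* if inserting or increasing an element cannot decrease it.

**Lemma S1.** *Let the $\theta_j$ be i.i.d. from a symmetric law, possibly the point mass at zero. Suppose that one stagewise procedure keeps at most $a_k$ features at stage $k$. Suppose that a second keeps at least its $a_k$ current features with the largest $R_{kj}$, or all of them if fewer remain. Then, for monotone $\Phi$, the expectation of $\Phi(\{R_{nj}:j\text{ retained}\})$ is at least as large for the second procedure.*

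*Proof.* The sequences $(R_{kj})_k$ are independent Markov chains. Given the first $k$ rows and $R_{kj}=r$, the density of $R_{k+1,j}$ at $r'$ is proportional to $\cosh(rr'/y_{k+1}^2)$ times a function of $r'$ alone. This family has a monotone likelihood ratio, so the transition is stochastically increasing in $r$.

For a multiset $S$, let $T_kS$ consist of its $a_k$ largest elements, or all of them if there are fewer. Let $U_kS$ be the result of moving each element independently by the transition from stage $k$. Define
$$\Phi_n(S)=\Phi(T_nS),\qquad\Phi_k(S)=\mathbb E\,\Phi_{k+1}(U_kT_kS).$$
Quantile coupling and backward induction show that $\Phi_k$ and $S\mapsto\mathbb E\Phi_{k+1}(U_kS)$ are monotone.

Let $S_k$ be the multiset of current statistics just before selection at stage $k$. The sequence $\Phi_0(S_0),\dots,\Phi_n(S_n)$, followed by the final value of $\Phi$, is a supermartingale for the first procedure. It is a submartingale for the second, and the initial values agree. ∎

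**Lemma S2.** *Let $\tau\in[0,\infty]$ be a randomized stopping time of $|W|$ with $P_0(\tau>t)\le q(t)$. Run Algorithm 1 with schedule (2), and put $\eta=(n+1)(1+\gamma)^{-d/4}$.*

*(a) If $|\mathcal M_*|\le d/4$, each active feature $j$ is retained with probability at least $(1-\eta)P_{\theta_j}(\tau=\infty)$.*

*(b) If the $\theta_j$ are i.i.d. and symmetric, and $\rho=\mathbb E[P_{\theta_1}(\tau=\infty);\theta_1\ne0]$, then*
$$\mathbb P\{\widehat{\mathcal M}\cap\mathcal M_*\ne\emptyset\}\ge1-e^{-p\rho}-\eta-\mathbb P\{|\mathcal M_*|>d/4\}.$$

*Proof.* In each column, place the partial sums $\sum_{i\le k}x_{ij}y_i$ at the times $I_k$ and join them by independent Brownian bridges. This gives a Brownian motion with drift $\theta_j$ on $[0,I_n]$. Apply $\tau$ independently to each column, and call a column alive at stage $k$ if $\tau>I_k$. This is a stagewise procedure.

The number $N_k$ of null columns alive at stage $k$ satisfies $\mathbb E(1+\gamma)^{N_k}\le e^{\gamma pq(I_k)}$. Since $(1+\gamma)\log(1+\gamma)\ge\gamma$, Markov's inequality shows that, with probability at least $1-\eta$,
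$$N_k<(1+\gamma)pq(I_k)+d/4\quad\text{for all }k\le n.\tag{8}$$

(a) Let $s=|\mathcal M_*|$. Consider the $p-s+1$ columns consisting of $j$ and the nulls, and regard the other active columns as independent randomization. Among the columns considered, Algorithm 1 keeps at least the top $a_k-s+1$ current ones.

Compare it with the procedure that keeps the alive columns but discards everything if their number exceeds $a_k-s+1$. The event (8) is independent of column $j$ and prevents this overflow. The comparison procedure therefore retains $j$ with probability at least $(1-\eta)P_{\theta_j}(\tau=\infty)$.

Both procedures are invariant under permutations and sign changes of these columns. For either one, the probability of retaining $j$ is thus
$$\frac1{p-s+1}\,\mathbb E\sum_{j'\text{ retained}}\ell_m(I_n,R_{nj'}),\qquad m=\theta_j^{-2}.$$
Here the sum runs over the columns considered, and all of them are null in the expectation. The sum is a monotone function, so Lemma S1 applies.

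(b) Use the comparison procedure on all $p$ columns, with capacities $a_k$. It does not overflow when (8) holds and $|\mathcal M_*|\le d/4$, so it satisfies the stated bound.

The posterior probability that $\theta_j=0$ is a nonincreasing function $\psi(R_{nj})\in[0,1]$. The success probability of either procedure is the expectation of $1-\prod_{j\text{ retained}}\psi(R_{nj})$. This is monotone, so Lemma S1 applies again. ∎

For each $\delta>0$, Condition 1 gives $\sum_{k<n}q(I_k)\le C_\delta+(1+\delta)\int_0^\infty q$, uniformly over nonincreasing $q$ with values in $[0,1]$. Condition 2 gives $nd/p=o(\sqrt n)$. Schedule (2) therefore has budget at most
$$(1+\gamma+o(1))\int_0^\infty q(t)\,dt+o(\sqrt n).\tag{9}$$
If $pq(I_n)\to0$, it returns at most $d$ features for large $n$.

### S3 Proof of Theorem 2

Define $\tau$ as follows.

1. Do not stop before $t_0$.
2. At $t_0$, continue with probability $\min\{1,Kb(W_{t_0}^2-t_0)_+/t_0^2\}$.
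3. Afterwards, stop as soon as $|W_t|\le\sqrt t$, or as soon as $t\ge t_1$ and $|W_t|\le t/(2\sqrt M)$.

We analyze $\tau$ by time inversion. Under $P_\theta$, the process $D_u=uW_{1/u}$ is a driftless Brownian motion started at $\theta$. Hence $Q_u=D_u^2-u$ is a martingale. At $u=1/t$, it equals $(W_t^2-t)/t^2$. Put $u_0=1/t_0$. For $\theta>0$, the reflection principle gives
$$P_\theta\Big(\inf_{u\le1/t}D_u\le\theta/2\Big)\le e^{-\theta^2t/8}.\tag{10}$$

*Null survival.* Let $t\ge t_0$. Optional stopping at the first zero of $Q$ after $1/t$ gives
$$P_0(\tau>t)\le Kb\,E_0\big[Q_{u_0};\,Q>0\text{ on }[1/t,u_0]\big]=Kb\,E_0(Q_{1/t})_+=\frac bt.$$
The last step uses $\mathbb E(Z^2-1)_+=2\varphi(1)=1/K$. For $t\ge t_1$, we also have $P_0(\tau>t)\le P_0\{|W_t|>t/(2\sqrt M)\}\le e^{-t/(8M)}$.

Thus Lemma S2 applies with the function (3), which is nonincreasing for large $n$. Its integral is
$$t_0+b\log(t_1/t_0)+8/M=(1-\varepsilon+o(1))\sqrt n.$$
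By (9), the budget is at most $(1-\varepsilon^2+o(1))\sqrt n$. Also $pq(I_n)\to0$, because $1-2\bar\kappa>\xi$.

*Weak signals.* Let $\theta=m^{-1/2}$ with $\sqrt n\le m\le M$, so that $\theta^2<u_0$. Let $Q^*$ be the value at $u_0$ of $Q$ stopped at its first zero. Then $Q^*\ge0$ and $E_\theta Q^*=\theta^2$.

By Doob's inequality, the stopped process reaches the level $u_0$ by time $u_0$ with probability at most $\theta^2/u_0$. When it first does so, $D^2\le2u_0$. The conditional expectation of $(Q^*)^2\le D_{u_0}^4$ is then at most $(4+12+3)u_0^2$. If the level is not reached, $(Q^*)^2\le u_0Q^*$. Hence
$$E_\theta(Q^*)^2\le20\,\theta^2u_0.$$

Without the linear boundary, the probability of never stopping is $E_\theta\min(1,KbQ^*)$. By (10), that boundary removes probability at most $e^{-\theta^2t_1/8}\le M^{-2}$. Since $\min(1,x)\ge x-x^2/4$,
$$P_\theta(\tau=\infty)\ge\frac{Kb}m\Big(1-\frac{5Kb}{t_0}\Big)-M^{-2}=(1-\varepsilon-o(1))\frac{K\sqrt n}{m\Lambda},\tag{11}$$
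uniformly in $m$. Lemma S2(a) gives part (a).

*Strong signals.* Let $\theta\ge n^{-\kappa}$ with $\kappa<1/4$. For large $n$, we have $\theta^2/4\ge u_0+1/(Kb)$ and $\theta\ge M^{-1/2}$. Thus $\tau=\infty$ whenever $\inf_{u\le u_0}D_u>\theta/2$. By (10), Lemma S2(a) and a union bound, some active feature is lost with probability at most
$$d\big\{\eta+\exp(-n^{-2\kappa}t_0/8)\big\}\to0.\qquad∎$$

### S4 Proof of Theorem 3

Write $H=H_1+H_2$, where $H_1$ is the integral and $H_2$ is the supremum.

(a) Since $Md/p=o(\sqrt n)$, Theorem 1 and Lemma 1 give
$$H_1\le K\mathcal I+o(\sqrt n),\qquad H_2\le\big(\tfrac12+o(1)\big)\mathcal I+o(\sqrt n).$$
For each $\delta>0$, Condition 1 gives $\mathcal I\le(1+\delta)B+C_\delta$. The claim follows from $H\ge\sqrt n$ and $K+1/2<3$.

(b) Let $U$ be uniform on $(0,1)$, and put $N=\sup\{m\le M:2g(m)\ge U\}$, with $\sup\emptyset=0$. Then $\mathbb EN\le2H_1$ and $\mathbb P(N\ge m)\ge\min\{1,2g(m)\}$. Put $\tau=0$ if $N=0$. Otherwise put
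$$\tau=\inf\big\{t\ge8\max(N,H_2):|W_t|\le t/(2\sqrt N)\big\}.$$

For $t\ge8\max(N,H_2)$, we have $P_0(\tau>t\mid N)\le e^{-t/(8N)}$. Hence
$$E_0\tau\le8H_2+(8+8/e)\,\mathbb EN\le22H.$$
Use (2) with $q(t)=P_0(\tau>t)$ and $\gamma=1$. By (9), the budget is at most $(44+o(1))H$. For large $n$, we also have $pq(I_n)\le pe^{-I_n/(8M)}\to0$.

Let $\theta=m^{-1/2}$. On $\{N\ge m\}$, inequality (10) gives
$$P_\theta(\tau<\infty\mid N)\le e^{-\max(N,H_2)/m}\le\min\{e^{-1},\,1-g(m)\}.$$
If $g(m)\ge1/2$, then $N\ge m$ surely, so $P_\theta(\tau=\infty)\ge g(m)$. Otherwise $P_\theta(\tau=\infty)\ge2g(m)(1-e^{-1})\ge g(m)$. Lemma S2(a) completes the proof. ∎

### S5 Proof of Theorem 4

Put $m=n^{2\kappa}$ and $M=n^{2\bar\kappa}$. Then $s=cm\log n/\sqrt n=o(\sqrt n)$. By Markov's inequality, $\mathbb P_\kappa\{|\mathcal M_*|>d/4\}\to0$ uniformly in $\kappa$.

*Attainability.* Use the harmonic schedule. By (11), the quantity $p\rho$ in Lemma S2(b) is at least $(1-\varepsilon-o(1))Kc/(2\bar\kappa-1/2)$, uniformly in $\kappa$. Let $\varepsilon\to0$.

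If $\kappa$ is known, use the stopping time of S4 with $H_2=0$. Take $N=m$ with probability $\sqrt n/(25m)$ and $N=0$ otherwise. The resulting budget is at most $(22/25+o(1))\sqrt n$, and $p\rho\ge(1-e^{-1})c\log n/25\to\infty$.

*Converse.* Take a bandit rule with budget $\sqrt n$. Let $k_j$ be the number of entries that it reads in column $j$, and put $L_j=\ell_m(I_{k_j},R_{k_jj})$.

Enlarge its output to a set $\mathcal M'$ by adding every $j$ with $R_{k_jj}^2>4I_{k_j}\log n$. This does not depend on $\kappa$. Since $\ell_m(t,w)\le e^{w^2/(2t)}$, we have $L_j\le n^2$ for $j\notin\mathcal M'$. A union bound over $k\le n$ gives $\mathbb E_0|\mathcal M'|\le d+p/n$. By (7), the power curve $\pi'$ of the enlarged rule satisfies
$$\int_0^M\pi'(m)\,dm\le(K+o(1))\sqrt n.\tag{12}$$

Put $G_j=L_j\mathbf 1\{j\notin\mathcal M'\}-1$. By (4), $\sum_j\mathbb E_0G_j=-p\,\pi'(m)$. Since $G_j^2\le1+n^2(G_j+1)$, we also have $\sum_j\mathbb E_0G_j^2\le p(1+n^2)$.

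The likelihood ratio of a run factorizes over the columns. Averaging over the independent $\theta_j$ gives
$$\mathbb P_\kappa\{\mathcal M'\cap\mathcal M_*=\emptyset\}=\mathbb E_0\prod_j\Big(1+\frac sp\,G_j\Big)\ge\exp\Big\{-s\,\pi'(m)-\frac{s^2(1+n^2)}p\Big\}.$$
Here we used Jensen's inequality and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. The last term in the exponent is $o(1)$ because $p\ge n^4$.

Suppose that the original rule succeeds with probability at least $1-e^{-x}$ for every $\kappa\in[1/4,\bar\kappa]$. Then $s\,\pi'(m)\ge x-o(1)$ uniformly on $[\sqrt n,M]$, so
$$\int_{\sqrt n}^M\pi'(m)\,dm\ge(x-o(1))\,\frac{(2\bar\kappa-1/2)\sqrt n}c .$$
Comparison with (12) gives $x\le Kc/(2\bar\kappa-1/2)+o(1)$. ∎

### S6 Proof of Theorem 5

*Budget.* BanditSIS reads $\sum_lp_{l-1}(n_l-n_{l-1})$ entries, where $n_0=0$. The term $d$ in $p_{l-1}$ contributes at most $dn=o(p\sqrt n)$. For each fixed $l$, we have $n_l/\sqrt n\to1+1.21^{l-1}\alpha^{-2}$. For every $l$,
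$$n_l\le1+\sqrt n\,(1+1.21^{l-1}\alpha^{-2}).\tag{13}$$
Dominated convergence gives
$$\frac{B_\alpha}{\sqrt n}\to1+\alpha^{-2}+0.21\,\alpha^{-2}\sum_{l\ge1}\frac{1.21^{l-1}}{2^l}=1+\frac{\alpha^{-2}}{0.79}.$$

(a) Put $\theta=m^{-1/2}\to0$ and fix $\delta\in(0,1/3)$. Ranking by the absolute correlation $|\widehat\omega_j|$ on $n_l$ rows is the same as ranking by
$$T_j=\frac{|\widehat\omega_j|}{\sqrt{1-\widehat\omega_j^2}}=\frac{|\theta_jw_l+Z_j|}{\chi_j}.$$
Here $w_l^2=(1+o(1))n_l$ is the centered sum of squares of the responses. The variables $Z_j\sim N(0,1)$ and $\chi_j^2\sim\chi^2_{n_l-2}$ are all independent. We define $T_j$ for every feature, whether or not it has survived.

Except with probability $e^{-c_0n_l}$, for an absolute constant $c_0>0$, we have $\sqrt{n_l}/2\le\chi_j\le2\sqrt{n_l}$. For large $n$, it follows that
$$\mathbb P(T_J<\delta\theta)\le2e^{-(1-3\delta)^2\theta^2n_l/2}.$$
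Similarly, each null feature has $T_j\ge\delta\theta$ with probability at most $q_l=2e^{-\delta^2\theta^2n_l/8}$.

We claim that $\log(p/p_l)=o(\theta^2n_l)$ uniformly in $l$. Choose $C$ so that $n_l\ge n/2$ for $l>C\log n$. For those $l$, the claim follows from $\xi<1-2\kappa$. For smaller $l$, it follows from $p/p_l\le2^{l+1}$ and $\theta^2n_1\asymp n^{1/2-2\kappa}$.

Since $p_l\ge d\to\infty$, the probability that at least $p_l$ null features have $T_j\ge\delta\theta$ is at most
$$(epq_l/p_l)^{p_l}\le e^{-\theta^2n_l}.$$
Feature $J$ can be eliminated in round $l$ only if this event occurs or $T_J<\delta\theta$. There are at most $n$ rounds, and $n_l\ge n_1$. Summing over the rounds and letting $\delta\to0$ proves the bound on $1-\pi(m)$.

By Lemma 1, any rule with at least this power has $\mathcal I\ge(1-o(1))n_1$. If it is a bandit rule, its budget is at least $(1-o(1))n_1$. Finally, $n_1/B_\alpha\to e_\alpha$.

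(b) Let $l$ be the largest integer with $n_l\le m$. Applying (13) to $n_{l+1}$ gives $2^{-l}=O\{(\sqrt n/m)^\nu\}$. Let $E$ be the event that $J$ is not eliminated in any round up to $l$. By symmetry,
$$P_0(E)=p_l/p\le2^{-l}+d/p=O\big(n^{-\min\{\nu(2\kappa-1/2),\,1/2\}}\big).$$
The event $E$ depends on column $J$ only through its first $n_l$ entries. For each $\delta\in(0,1)$, Hölder's inequality applied to their likelihood ratio gives
$$\pi(m)\le P_0(E)^{1-\delta}\exp\{I_{n_l}/(2\delta m)\}.$$
Since $I_{n_l}/m$ is bounded and $\delta$ is arbitrary, the claim follows. ∎
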